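\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Noisy Nash Equilibrium Seeking over Time-Varying Digraphs: A Counterexample and a Short Convergence Proof for a Corrected Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the main theorem of Chen and Ma (arXiv:2502.09129), which asserts that a push-sum algorithm with Laplace-perturbed messages converges almost surely to the Nash equilibrium of a strongly monotone aggregative game. The theorem is false as stated. The estimates of the aggregate tend to zero in every admissible game, and in a quadratic example the equilibrium is missed with probability one. A corrected theorem is then given a short, self-contained proof. It keeps the assumptions on the game and on the time-varying digraphs, but changes two update rules and requires non-summable stepsizes. It allows every momentum coefficient in $[0,1)$. The corrected algorithm is differentially private on each finite horizon, with a budget that grows with the horizon. Finally, no algorithm of this Laplace message-perturbing type converges almost surely to the equilibrium of all these games with a finite infinite-horizon budget of pure differential privacy, even if adjacent costs must agree near the equilibrium.
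\end{abstract}

\begin{IEEEkeywords}
Aggregative games, Nash equilibrium seeking, push-sum, differential privacy, counterexample.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} an aggregative game, the players affect one another only through an average of their contributions. They can therefore seek a Nash equilibrium (NE) by tracking this average over a network while taking projected gradient steps \cite{KNS}. On unbalanced digraphs the tracking can be done by push-sum \cite{KDG,NO,ZZYB}.

The tracking messages carry information about private costs. Ye et al.\ \cite{Ye} masked them with Laplace noise and obtained differential privacy at the price of a residual error. Wang and Nedi\'c \cite{WN} and Wang and Ba\c{s}ar \cite{WB} used a weakening factor to obtain exact convergence under persistent noise on fixed graphs. Meng and Ma \cite{MM} recently combined this device with random triggering and quantization on undirected graphs. On the negative side, Nozari et al.\ \cite{NTC} noted that summable stepsizes leave a steady-state error. They also ruled out privacy for asymptotically stable algorithms with vanishing noise, when the problems compared have different solutions. Lower bounds for polymatrix games appear in \cite{LFO}.

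Chen and Ma \cite{CM} considered time-varying unbalanced digraphs. Their main result, Theorem 1 of \cite{CM}, claims almost sure convergence to the NE.\footnote{All statements about \cite{CM} refer to the arXiv text. The journal version, \emph{IEEE Trans. Control Netw. Syst.}, 12(4):2786--2797, 2025, has not been examined.} The aim of the present work was a simpler proof of that theorem at full strength. \emph{This aim cannot be met, because the theorem is false.} The last step of its proof uses non-summability of the stepsizes, whereas its hypotheses make them summable. Moreover, the weakening factor multiplies the whole tracking state and so erases the quantity being tracked.

This paper proves three things instead. First, the estimates of the original algorithm tend to zero, and its actions converge to a point that need not be the NE (Theorem 1). Second, almost sure convergence to the NE holds for the same games and graphs once two update rules are changed and the stepsizes satisfy the non-summable schedule of Assumption 7 (Theorem 2). The proof uses probability only to show that one series converges. The rest is three applications of one scalar recursion along a fixed sample path. Third, the corrected algorithm has a finite-horizon privacy guarantee (Theorem 3). Among Laplace message-perturbing algorithms, exact convergence on all these games excludes a finite infinite-horizon budget (Theorem 4). Unlike \cite{NTC}, this last result allows non-vanishing noise and asks for privacy only between games with the same NE.

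\section{Preliminaries and Problem Description}

\subsection{Graph Theory}

There are $N\ge2$ players and a deterministic sequence of digraphs $\mathcal T(l)$, $l\ge0$, with a self-loop at every node. Let $N_j^+(l)$ be the set of out-neighbors of $j$. Put $B_{ij}(l)=1/|N_j^+(l)|$ if $i\in N_j^+(l)$, and $B_{ij}(l)=0$ otherwise. Thus $B(l)$ is column stochastic.

\emph{Assumption 1.} For some integer $D\ge1$, the union of the graphs over each block $kD\le l<(k+1)D$, $k\ge1$, is strongly connected.

Write $\Phi(l,r)=B(l-1)\cdots B(r)$, $\Phi(r,r)=I$ and $w(l)=\Phi(l,0)\one$, so that $\one^Tw(l)=N$. The next two lemmas are standard (cf.\ \cite{NO} and \cite{Polyak}). Their proofs are included.

\emph{Lemma 1.} Under Assumption 1 there are $\delta,\lambda\in(0,1)$ and $C$ such that $w_i(l)\ge\delta$ for all $i,l$, and
\[
\|\Phi(l,r)x\|_1\le C\lambda^{l-r}\|x\|_1\quad\text{if } \one^Tx=0,\ l\ge r.
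\]

\emph{Proof:} Because of the self-loops, the support of a column of $\Phi(l,r)$ never shrinks as $l$ grows. By Assumption 1 it gains a node in each complete block until it is full. Any $ND$ consecutive times contain $N-1$ blocks, and nonzero weights are at least $1/N$. Hence all entries of $\Phi(r+ND,r)$ are at least $\delta=N^{-ND}$. This gives $w_i(l)\ge\delta$ for $l\ge ND$. For smaller $l$, $w_i(l)\ge N^{-l}\ge\delta$.

On zero-sum vectors, $\Phi(r+ND,r)$ acts as $\Phi(r+ND,r)-\delta\one\one^T$, a nonnegative matrix with column sums below $1-\delta$. No $B(l)$ increases $\|\cdot\|_1$, so we may take $\lambda=(1-\delta)^{1/(ND)}$ and $C=(1-\delta)^{-1}$. \done

\emph{Lemma 2.} Let $a(l)\in[0,1]$ for large $l$, let $\sum a(l)=\infty$, and let $\sum t(l)$ converge, not necessarily absolutely. If a real sequence satisfies
\[
x(l+1)\le(1-a(l))x(l)+o(a(l))+t(l),
\]
then $\limsup x(l)\le0$.

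\emph{Proof:} Put $\tilde x(l)=x(l)+\sum_{r\ge l}t(r)$. The tail sum tends to zero, so $\tilde x(l+1)\le(1-a(l))\tilde x(l)+o(a(l))$. For any $\kappa>0$, eventually $\tilde x(l+1)-\kappa\le(1-a(l))(\tilde x(l)-\kappa)$. The product of the factors $1-a(l)$ tends to zero, so $\limsup x(l)=\limsup\tilde x(l)\le\kappa$. \done

We also use the elementary fact that $\sum_{r=0}^l\lambda^{l-r}x(r)$ is bounded if $x$ is bounded, and tends to zero if $x$ does.

\subsection{Problem Description of Games}

Player $i$ chooses $q_i\in U_i\subset\mathbb R$ to minimize
\[
J_i(q_i,\sigma(q)),\qquad \sigma(q)=\frac1N\sum_{j=1}^N\phi_j(q_j).
\]
Put $U=\prod_iU_i$ and
\[
g_i(q_i,y)=\partial_1J_i(q_i,y)+\tfrac1N\partial_2J_i(q_i,y)\phi_i'(q_i).
\]
The pseudo-gradient $\nabla J(q)$ has coordinates $g_i(q_i,\sigma(q))$. An NE is a profile at which no player can lower its cost by changing only its own action. The assumptions on the game are those of \cite{CM}.

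\emph{Assumption 2.} Each $U_i$ is a nonempty compact interval. The functions $\phi_i$ and $q\mapsto J_i(q_i,\sigma(q))$ are continuously differentiable, and the latter is convex in $q_i$.

\emph{Assumption 3.} For some $m>0$ and all distinct $q,q'\in U$, $(\nabla J(q)-\nabla J(q'))^T(q-q')>m\|q-q'\|_2^2$.

\emph{Assumption 4.} For some $L$, each $\phi_i$ is $L$-Lipschitz on $U_i$, and $g_i(q_i,\cdot)$ is $L$-Lipschitz on $\mathbb R$ for each $q_i\in U_i$.

Let $P_S$ denote projection onto $S$. By convexity, $q^*$ is an NE exactly when $\nabla J(q^*)^T(q-q^*)\ge0$ on $U$, that is, when $q^*=P_U[q^*-\nabla J(q^*)]$. Such a point exists by Brouwer's theorem. By Assumption 3 it is unique, and
\begin{equation}
(q-q^*)^T\nabla J(q)\ge m\|q-q^*\|_2^2\qquad(q\in U).\label{mono}
\end{equation}
Since $\nabla J$ and $\sigma$ are bounded on $U$, Assumption 4 shows that $g_i(q_i,y)$ is bounded whenever $y$ is.

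\emph{Example 1.} For $\theta\in\mathbb R^N$, take $U_i=[-1,1]$, $\phi_i(q_i)=q_i$ and
\[
J_i(q_i,\sigma)=\Big(1+\frac1{2N}\Big)q_i^2-q_i\sigma-\theta_iq_i .
\]
Then $g_i(q_i,y)=2q_i-y-\theta_i$. The Jacobian of $\nabla J$ is $2I-\one\one^T/N\succeq I$, so Assumptions 2--4 hold with $m=1/2$. If $\theta=\vartheta\one$ with $|\vartheta|\le1$, then $q^*=\vartheta\one$.

\subsection{Differential Privacy}

The noises $\varepsilon_i(l)$ are independent, with Laplace densities $(2b_i(l))^{-1}e^{-|x|/b_i(l)}$ and deterministic scales $b_i(l)>0$. They are centered, with $\mathbb E|\varepsilon_i(l)|=b_i(l)$ and variance $2b_i(l)^2$. The adversary sees all messages $s=(s(0),s(1),\dots)$.

\emph{Definition 1.} Two games with the same action sets, maps $\phi_j$ and graphs are \emph{adjacent} if only one cost $J_i$ differs, and the gradients of its two versions agree near the NE of the first game.\footnote{Definition 2 of \cite{CM} prints this equality with two independently varying points. We evaluate both gradients at the same point. Otherwise the gradient would be locally constant, which Assumption 3 excludes unless $U_i$ is a single point.}

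\emph{Definition 2.} An algorithm is \emph{$\epsilon$-differentially private} if $\mathbb P(s\in E)\le e^\epsilon\,\mathbb P'(s\in E)$ for every Borel set $E$, whenever $\mathbb P,\mathbb P'$ describe its runs on adjacent games from a common initial state.

\section{Distributed NE Seeking Algorithm Design}

The original and the corrected algorithm share the updates
\begin{align}
s_i(l)&=\hat\sigma_i(l)+\varepsilon_i(l),\label{msg}\\
z(l+1)&=B(l)s(l),\qquad w(l+1)=B(l)w(l),\label{mix}\\
q_i(l+1)&=P_{U_i}\big[q_i(l)-\mu_i(l)G_i(l)+\beta_iv_i(l)\big],\label{act}
\end{align}
where
\[
G_i(l)=g_i(q_i(l),y_i(l)),\qquad v(l)=q(l)-q(l-1).
\]
Here $w(0)=\one$ and $q(1)=q(0)\in U$. Update (\ref{act}) runs for $l\ge1$ and all others for $l\ge0$. Write $\phi(l)$ for the vector with coordinates $\phi_i(q_i(l))$. The algorithms differ in how they form the estimate $y_i$ of the aggregate.

\medskip
\noindent\textbf{Algorithm 1 (Chen and Ma \cite{CM}).} Set $\hat\sigma(0)=q(0)$ and use (\ref{msg})--(\ref{act}) with
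\begin{align}
\hat\sigma(l+1)&=\rho(l)z(l+1)+\phi(l+1)-\phi(l),\label{old1}\\
y_i(l+1)&=\rho(l)\frac{z_i(l+1)}{w_i(l+1)}.\label{old2}
\end{align}

\noindent\textbf{Algorithm 2 (corrected).} Set $\hat\sigma(0)=\phi(0)$, $y(0)=0$ and use (\ref{msg})--(\ref{act}) with
\begin{align}
\hat\sigma(l+1)&=z(l+1)-\varepsilon(l)+\phi(l+1)-\phi(l),\label{new1}\\
y_i(l+1)&=(1-\rho(l))y_i(l)+\rho(l)\frac{z_i(l+1)}{w_i(l+1)}.\label{new2}
\end{align}

\emph{Remark 1.} In (\ref{new1}) each player subtracts its own noise, which keeps $\one^T\hat\sigma(l)=\one^T\phi(l)$. This cancellation is borrowed from \cite{WN}. In (\ref{new2}) the weakening factor becomes the gain of a local average that moves faster than the actions, as in two-time-scale stochastic approximation \cite{Borkar}. Neither change requires more communication.

Let $\bmu(l)=\max_i\mu_i(l)$, $\umu(l)=\min_i\mu_i(l)$ and $\check b(l)=\max_ib_i(l)$. The argument $l$ is omitted when it is clear.

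\emph{Assumption 5.} The sequences $\mu_i$ and $\rho$ are non-increasing with values in $(0,1)$, and $\sum(\bmu-\umu)<\infty$.

\emph{Assumption 6.} The series $\sum\bmu$, $\sum\rho$, $\sum(\bmu/\rho)^2$ and $\sum\rho\check b$ converge.

Taken together, these are equivalent to Assumptions 5 and 6 of \cite{CM}. Theorem 1 of \cite{CM} claims that, under Assumptions 1--6 and $0<\beta_i<\sqrt2/2$, Algorithm 1 gives $q(l)\to q^*$ almost surely. For Algorithm 2, Assumption 6 is replaced by the following.

\emph{Assumption 7.} $\sum\umu=\infty$, $\bmu/\rho\to0$, and $\sum\rho^2\check b^2<\infty$.

\emph{Remark 2.} The last two conditions are weaker than their counterparts in Assumption 6. The first two, with Assumption 5, give $\bmu\to0$ and $\sum\rho=\infty$. Growing noise is allowed: take $\mu_i(l)=(l+2)^{-1}$, $\rho(l)=(l+2)^{-0.9}$ and $b_i(l)=(l+2)^{0.3}$.

\section{Convergence Analysis of the Algorithms}

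We begin with a deterministic lemma about (\ref{act}) that serves both algorithms. The telescoping of the momentum term in its proof is a known device \cite{AA}, also used in \cite{CM}.

\emph{Lemma 3.} Let Assumptions 2, 3 and 5 hold, let $0\le\beta_i<1$, and let $q(l)$ obey (\ref{act}) with any bounded sequence $G(l)$.

\noindent(1) There are a constant $K$ and a summable sequence $t(l)\ge0$ with $\|v(l)\|_\infty\le K\bmu(l)+t(l)$.

\noindent(2) If also $\bmu\to0$, $\sum\umu=\infty$ and $G(l)-\nabla J(q(l))\to0$, then $q(l)\to q^*$.

\emph{Proof:} (1) Let $\bar\beta=\max_i\beta_i$, $K=\sup_l\|G(l)\|_\infty/(1-\bar\beta)$ and $t(l)=\max\{\|v(l)\|_\infty-K\bmu(l),0\}$. Projection is nonexpansive, so
\[
\|v(l+1)\|_\infty\le\bar\beta\|v(l)\|_\infty+(1-\bar\beta)K\bmu(l)\le K\bmu(l)+\bar\beta t(l).
\]
Hence $t(l+1)\le\bar\beta t(l)+K(\bmu(l)-\bmu(l+1))$. Summing gives $(1-\bar\beta)\sum_{l=1}^nt(l)\le t(1)+K\bmu(1)$ for all $n$.

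(2) Put $e=q-q^*$ and
\[
V(l)=\sum_i\big[e_i(l)^2-\beta_ie_i(l-1)^2\big]\le\|e(l)\|_2^2.
\]
Nonexpansiveness gives $e_i(l+1)^2\le(e_i+\beta_iv_i-\mu_iG_i)^2$. Expand the square, substitute $2e_iv_i=e_i(l)^2-e_i(l-1)^2+v_i^2$, and sum over $i$:
\[
V(l+1)\le V(l)-2\sum_i\mu_ie_iG_i+O(\|v\|_\infty^2+\bmu^2).
\]
Since $e$ and $G$ are bounded, (\ref{mono}) gives
\[
\sum_i\mu_ie_iG_i\ge m\umu V(l)+o(\umu)+O(\bmu-\umu).
\]
By part (1), $\|v\|_\infty^2+\bmu^2=O(\umu^2)+O(\bmu-\umu+t)$. Therefore
\[
V(l+1)\le(1-2m\umu)V(l)+o(\umu)+O(\bmu-\umu+t).
\]
The last term is summable, so $\limsup V\le0$ by Lemma 2. Finally, $\|e(l)\|_2^2\le V(l)+\bar\beta\|e(l-1)\|_2^2$. The finite number $A=\limsup\|e\|_2^2$ thus satisfies $A\le\bar\beta A$, and so $A=0$. \done

\subsection{The Original Algorithm}

\emph{Theorem 1.} Let Assumptions 1--5 hold and $0<\beta_i<1$. Suppose $\rho\to0$ and $\sum\rho\check b<\infty$, as is the case under Assumption 6. Then Algorithm 1 has the following properties almost surely.

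\noindent(1) $y_i(l)\to0$ for every $i$.

\noindent(2) If $\sum\bmu<\infty$, then $q(l)$ converges.

\noindent(3) In Example 1 with $\theta=\one$, if $\sum_l\beta_i^{-l}\mu_i(l)=\infty$ for some $i$, then $q(l)$ does not converge to $q^*$.

In particular, Theorem 1 of \cite{CM} is false. Part (3) applies, for every admissible graph sequence and initial action, with
\[
\mu_i(l)=(l+2)^{-3},\quad\rho(l)=(l+2)^{-2},\quad b_i(l)=1,\quad\beta_i=\tfrac12,
\]
and these parameters satisfy Assumptions 5 and 6.

\emph{Proof:} (1) The series $\sum\rho\|\varepsilon\|_1$ has finite mean, so $\rho\|\varepsilon\|_1\to0$ almost surely. Fix such a path. By (\ref{old1}), $\|\hat\sigma(l+1)\|_1\le\rho(l)\|\hat\sigma(l)\|_1+O(1)$, so $\hat\sigma$ is bounded. By (\ref{old2}) and Lemma 1,
\[
|y_i(l+1)|\le\delta^{-1}\rho(l)\big(\|\hat\sigma(l)\|_1+\|\varepsilon(l)\|_1\big)\to0.
\]

(2) By part (1), $G$ is bounded. Lemma 3(1) gives $\sum\|v\|_\infty<\infty$.

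(3) Suppose $q_i(l)\to q_i^*=1$ on the fixed path. Then $G_i=2q_i-y_i-1\to1$. For large $l$ we have $G_i(l)\ge1/2$ and $q_i(l+1)>-1$, so the projection in (\ref{act}) does not increase its argument. Thus $v_i(l+1)\le\beta_iv_i(l)-\mu_i(l)/2$, that is,
\[
\beta_i^{-l-1}v_i(l+1)\le\beta_i^{-l}v_i(l)-\tfrac12\beta_i^{-l-1}\mu_i(l).
\]
Summing shows that $v_i(l)<0$ for all large $l$. But an eventually strictly decreasing sequence in $[-1,1]$ cannot tend to $1$. \done

\emph{Remark 3.} The failure is not caused by a misprint in the condition $\sum\bmu<\infty$. That condition follows from the convergence of $\sum\rho$ and $\sum(\bmu/\rho)^2$. Nor does it help to drop the latter and take $\bmu\to0$, $\sum\umu=\infty$. Consider Example 1 with $\theta=\vartheta\one$ and $0<\vartheta\le1$. Theorem 1(1) and Lemma 3(2), applied to the uncoupled costs $q_i^2-\vartheta q_i$, then give $q(l)\to q^*/2$ almost surely.

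\subsection{The Corrected Algorithm}

For a sequence $x$, write $\Delta x(0)=x(0)$ and $\Delta x(r)=x(r)-x(r-1)$ for $r\ge1$. The deterministic constant $C$ may change from line to line.

\emph{Lemma 4.} Under Assumptions 1, 5 and 7, Algorithm 2 satisfies
\[
\frac{z_i(l+1)}{w_i(l+1)}=\sigma(q(l))+\eta_i(l)+\xi_i(l),
\]
where $|\eta_i(l)|\le C\sum_{r=0}^l\lambda^{l-r}\|\Delta\phi(r)\|_1$ and $\sum_l\rho(l)\xi_i(l)$ converges almost surely.

\emph{Proof:} Put $u=\phi+\varepsilon$. By (\ref{msg}), (\ref{mix}) and (\ref{new1}),
\begin{equation}
s(0)=u(0),\qquad s(l+1)=B(l)s(l)+\Delta u(l+1).\label{track}
\end{equation}
Hence $z(l+1)=\sum_{r=0}^l\Phi(l+1,r)\Delta u(r)$. Split each $x=\Delta u(r)$ into $(\one^Tx/N)\,w(r)$ and a remainder. The remainder is linear in $x$, has zero sum, and has norm at most $2\|x\|_1$. Since $\Phi(l+1,r)w(r)=w(l+1)$, Lemma 1 gives, for fixed $i$,
\[
\frac{z_i(l+1)}{w_i(l+1)}=\frac{\one^Tu(l)}N+\sum_{r=0}^lc(l,r)^T\Delta u(r),
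\]
with deterministic vectors satisfying $\|c(l,r)\|_\infty\le C\lambda^{l-r}$.

The terms in $\phi$ give $\sigma(q(l))+\eta_i(l)$. Collecting the terms in $\varepsilon$ gives
\[
\xi_i(l)=\sum_{r=0}^lh(l,r)^T\varepsilon(r),\qquad\|h(l,r)\|_\infty\le C\lambda^{l-r},
\]
where $h(l,r)=c(l,r)-c(l,r+1)$ for $r<l$, and $h(l,l)=c(l,l)+\one/N$.

Put $\gamma(r)=\sum_{l\ge r}\rho(l)h(l,r)$. As $\rho$ is non-increasing, $\|\gamma(r)\|_\infty\le C\rho(r)$ and
\[
\Big|\sum_{l=0}^n\rho(l)\xi_i(l)-\sum_{r=0}^n\gamma(r)^T\varepsilon(r)\Big|
\le C\sum_{r=0}^n\lambda^{n-r}\rho(r)\|\varepsilon(r)\|_1 .
\]
By Assumption 7, $\sum\rho^2\|\varepsilon\|_1^2$ has finite mean. Hence $\rho\|\varepsilon\|_1$, and with it the right side, tends to zero almost surely. The variables $\gamma(r)^T\varepsilon(r)$ are independent and centered, and their variances are summable. By Kolmogorov's convergence theorem, the series of such variables converges almost surely. \done

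\emph{Theorem 2.} Let Assumptions 1--5 and 7 hold, and let $0\le\beta_i<1$. Then, almost surely, Algorithm 2 gives $q(l)\to q^*$ and $y_i(l)\to\sigma(q^*)$ for every $i$.

\emph{Proof:} Fix a path on which the $N$ series of Lemma 4 converge.

We first show that $y$ is bounded. Define $\zeta_i(0)=0$ and $\zeta_i(l+1)=(1-\rho)\zeta_i(l)+\rho\xi_i(l)$. Lemma 2, applied to $\pm\zeta_i$, gives $\zeta_i\to0$. By (\ref{new2}), $y_i(l)-\zeta_i(l)$ is a convex combination of $0$ and the numbers $\sigma(q(r))+\eta_i(r)$, $r<l$. These are bounded because $\phi$ is. So $y$ and $G$ are bounded, and Lemma 3(1) applies. In particular $v\to0$, hence $\Delta\phi\to0$ and $\eta_i\to0$.

Next, the error $d_i(l)=y_i(l)-\sigma(q(l))$ satisfies
\begin{align*}
d_i(l+1)={}&(1-\rho)d_i(l)+\rho\eta_i(l)+\rho\xi_i(l)\\
&-\big[\sigma(q(l+1))-\sigma(q(l))\big].
\end{align*}
The bracket has modulus at most $LK\bmu(l)+Lt(l+1)$, which is $o(\rho)$ plus a summable term. Lemma 2, applied to $\pm d_i$, gives $d_i\to0$. By Assumption 4, $G(l)-\nabla J(q(l))\to0$. Lemma 3(2) gives $q(l)\to q^*$, and then $y_i(l)\to\sigma(q^*)$. \done

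\section{Differential Privacy Analysis}

Fix the graphs, the action sets, the maps $\phi_j$, the initial state and all parameters, including the noise scales.

\emph{Definition 3.} An algorithm is \emph{Laplace message-perturbing} if its messages have the form (\ref{msg}), and $\hat\sigma_j(l)$ and $q_j(l)$ are measurable functions of $s(0),\dots,s(l-1)$ that may depend on $J_j$ but on no other cost.

Both algorithms are of this type. For Algorithm 2, note that $\varepsilon_j(l)=s_j(l)-\hat\sigma_j(l)$. For any such algorithm, successive conditioning shows that $(s(0),\dots,s(T))$ has density $\prod_jp_j(s;J_j)$, where
\begin{equation}
p_j(s;J_j)=\prod_{l=0}^T\frac{e^{-|s_j(l)-\hat\sigma_j(l)|/b_j(l)}}{2b_j(l)}>0.\label{dens}
\end{equation}
The usual Laplace-mechanism argument \cite{DR} gives the following bound.

\emph{Theorem 3.} In Algorithm 2, replacing $J_i$ by any other admissible cost changes the probability of any event determined by $s(0),\dots,s(T)$ by a factor of at most $e^{\epsilon_T}$, where
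\[
\epsilon_T=R_i\sum_{l=1}^T\frac1{b_i(l)},\qquad R_i=\max_{U_i}\phi_i-\min_{U_i}\phi_i .
\]

\emph{Proof:} Fix the messages. By (\ref{track}), they determine $u$ without reference to the costs. Since $\hat\sigma_i(l)=s_i(l)-u_i(l)+\phi_i(q_i(l))$, the change of cost moves $\hat\sigma_i(l)$ by at most $R_i$, and it leaves $\hat\sigma_i(0)$ fixed. By (\ref{dens}), $p_i$ changes by a factor of at most $e^{\epsilon_T}$. The other factors do not change. \done

The paper \cite{CM} also claims that exact convergence can be combined with a finite budget over the infinite horizon. The next theorem shows that no repair within Definition 3 achieves this. Its proof adapts the cut-and-paste property of protocols from communication complexity \cite{BJKS}.

\emph{Theorem 4.} Let $N\ge2$, $U_i=[-1,1]$ and $\phi_i(q_i)=q_i$. Suppose a Laplace message-perturbing algorithm converges almost surely to the NE for all costs satisfying Assumptions 2--4. Then it is not $\epsilon$-differentially private, in the sense of Definitions 1 and 2, for any finite $\epsilon$.

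\emph{Proof:} For $\vartheta\in\{0,1\}$, let $H_\vartheta$ be Example 1 with $\theta=(0,\vartheta,\dots,\vartheta)$. Form $H_\vartheta'$ by adding $\psi(q_1)=\max\{q_1-1/8,0\}^2$ to $J_1$. Since $\psi$ is convex and continuously differentiable, all four games satisfy Assumptions 2--4. Let $\mathbb P_\vartheta$ and $\mathbb P_\vartheta'$ be the laws of their messages.

The games $H_0$ and $H_0'$ both have NE $0$ and are adjacent. Suppose $\mathbb P_0\le e^\epsilon\mathbb P_0'$. For each $T$, their densities then satisfy the same inequality almost everywhere. Cancel the common positive factors $p_2,\dots,p_N$, and multiply by the corresponding factors for $\vartheta=1$. This gives
\begin{equation}
\mathbb P_1(E)\le e^\epsilon\,\mathbb P_1'(E)\label{paste}
\end{equation}
for every finite-horizon event $E$. The monotone class theorem extends (\ref{paste}) to all Borel sets.

The NE of $H_1$ is interior, with $q_1=(N-1)/(2N)\ge1/4$ and $q_j=1-1/(2N)$ for $j\ge2$. The NE of $H_1'$ differs from it in some coordinate $j\ge2$. Otherwise the equation $g_2=0$ would force the same aggregate, and hence the same $q_1$. At that interior point the gradient of player 1 in $H_1'$ is $\psi'(q_1)>0$, which is impossible at an NE.

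Players $2,\dots,N$ have the same costs in $H_1$ and $H_1'$, so their actions are the same functions of the messages. Let $E$ be the set of message sequences along which all these actions tend to $1-1/(2N)$. Convergence gives $\mathbb P_1(E)=1$ and $\mathbb P_1'(E)=0$, contradicting (\ref{paste}). \done

\emph{Remark 4.} Only one adjacent pair was used, so allowing $\epsilon$ to depend on the pair does not help. The theorem makes no claim about approximate differential privacy, as studied in \cite{MM}, or about narrower notions of adjacency.

\section{The Simulation Example Revisited}

A hand calculation suggests why the simulation in \cite{CM} did not reveal the error. In its six-player game the aggregate enters the gradients with coefficient $0.001$. For the sixth player,
\[
g_6(q_6,y)=\big(0.16+\tfrac1{6000}\big)q_6+0.001\,y-2.78 .
\]
At the equilibrium aggregate $y\approx9.70$, the root is $q_6\approx17.296$, the value reported there. At $y=0$, the limit of the estimates in Algorithm 1, the root is $q_6\approx17.357$. Losing the aggregate entirely thus moves the root by about $0.06$, well below the error threshold $0.5$ used in the tables of \cite{CM}.

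\section{Conclusion}

Theorem 1 of \cite{CM} is false, since its algorithm drives all estimates of the aggregate to zero. With noise cancellation, local averaging and the non-summable schedule of Assumption 7, almost sure convergence to the NE holds for the same games and time-varying digraphs, by a short pathwise argument. This is a theorem about a modified algorithm, and its privacy budget grows with the horizon. By Theorem 4, a Laplace message-perturbing algorithm that converges exactly on all these games cannot keep a pure privacy budget bounded.

\end{document}
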